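# The Convergence Threshold of the Plefka Expansion for Rotationally Invariant Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard, Foini, Lage Castellanos, Krzakala, Mézard and Zdeborová resummed the Plefka expansion for rotationally invariant couplings by taking the large-$N$ limit order by order. They asked how its range of validity relates to the de Almeida–Thouless (AT) condition. We find the exact threshold when the means and variances are fixed independently of the couplings. The priors are sub-Gaussian and uniformly non-degenerate, and the variances are either equal or have a non-trivial limiting profile.

The threshold is the radius of the largest disc of complex inverse temperatures on which the $R$-transform is analytic and two conditions hold: a complex form of the AT condition, and a fourth-moment condition. Inside the disc, the expansion truncated at a small power of $N$ converges to the resummed formula. Gaussian priors need no truncation. Outside, its terms exceed every power of $N$ with high probability.

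For the Sherrington–Kirkpatrick model, the conditions are the two proposed by Plefka in 1982. We also construct a spectrum whose resummed free entropy is a polynomial and whose spherical transition is at $\beta=\sqrt2$, but whose expansion blows up beyond $\beta=0.963\ldots$

## 1 Introduction

### 1.1 Background and related works

Plefka [Ple82] derived the TAP free energy [TAP77] of the Sherrington–Kirkpatrick (SK) model by expanding in the inverse temperature at fixed magnetisations. He argued that convergence requires

$$\frac{\beta^2}{N}\sum_i(1-m_i^2)^2<1\qquad\text{and}\qquad \frac{2\beta^2}{N}\sum_i(m_i^2-m_i^4)<1. \tag{1}$$

The first inequality corresponds to the AT condition [AT78]. The second was disputed by Owen [Owe82], because it treats the magnetisations as independent of the couplings. For such independent magnetisations, Gufler, Schertzer and Schmidt [GSS23] related it rigorously to an outlier of the TAP Hessian. Their result concerns the second-order truncation of the series.

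Georges and Yedidia [GY91] made the expansion systematic, and Parisi and Potters [PP95] resummed it for orthogonal couplings. Maillard et al. [MFC+19] extended the resummation to general spectra and priors, assuming that the sum over orders commutes with the limit $N\to\infty$. They expected the expansion to hold up to the spherical critical point $\beta_c$. In their Sec. 2.1.3, they left its relation to the AT condition as an open problem.

Much has since been proved about the limiting free energy at real temperature [BS16, FW24, FMWW26, Ope26], and about diagrams of fixed size [GJKP26]. These results do not locate the point where orders growing with $N$ take over. For Gaussian couplings in zero field, the partition function has no zeros in the second-moment disc [BHL+26], and the complex phase diagram of the spherical model is known [KN26]. We know of no earlier sharp threshold for a general spectrum, or for the SK model at non-zero magnetisations.

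### 1.2 Models, main result and structure of the paper

**Model S** (couplings). $J=ODO^\intercal$, where $O$ is Haar orthogonal and $D$ is diagonal and independent of $O$. Almost surely, the empirical law $\rho_N$ of $D$ converges to a compactly supported law $\rho$, and the extreme eigenvalues converge to the edges $\lambda_{\min}<\lambda_{\max}$ of its support.

We condition on $D$ throughout. Let $\nu_i$ be the law of the spin $x_i$ at $\beta=0$, that is, the prior tilted to have mean $m_i$ and variance $v_i$. Put

$$\xi_i=\frac{x_i-m_i}{\sqrt{v_i}},\qquad \bar v=\frac1N\sum_iv_i,\qquad w_i=\frac{v_i}{\bar v},\qquad W=\operatorname{diag}(w).$$

**Model P** (priors). The $\nu_i$ are deterministic and satisfy the following for some constant $C_0$.

- We have $C_0^{-1}\le v_i\le C_0$ and $\mathbb E e^{\xi_i^2/C_0}\le2$.
- For each $i$, either $\nu_i$ is supported on two points, or $\det\operatorname{Cov}(\xi_i,\xi_i^2)\ge C_0^{-1}$.
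- Either $W=1$, or the empirical law of the $w_i$ converges to a law that is not a point mass.
- The following limits exist:
$$\omega_N=\frac1N\sum_iw_i^2\to\omega,\qquad \eta_N=\frac1{2N}\sum_iw_i^2\operatorname{Var}(\xi_i^2)\to\eta .$$

The Gibbs free entropy at fixed means and variances is $N\Phi_J(\beta)=N\Phi_J(0)+\frac\beta2m^\intercal Jm+F(\beta\bar v)$, where

$$F(t)=\operatorname*{extr}_{\lambda,\mu}\ \log\mathbb E_\xi\exp\Big\{\frac t2\xi^\intercal W^{1/2}JW^{1/2}\xi+\sum_i\Big[\lambda_i\xi_i+\frac{\mu_i}2(\xi_i^2-1)\Big]\Big\}=N\sum_{p\ge1}a_pt^p. \tag{2}$$

We take the stationary point that vanishes at $t=0$. At two-point sites, $\mu_i$ is redundant and is omitted. The series (2) is the Plefka expansion with all its diagrams kept. Each $a_p$ is a real homogeneous polynomial of degree $p$ in $J$.

Let $R(t)=\sum_pc_p(\rho)t^{p-1}$ be the $R$-transform of $\rho$. The resummation of [MFC+19] replaces $a_p$ by $c_p(\rho)/2p$. Consider the two conditions

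$$\text{(I)}\quad \omega|t|^2\,\frac{\operatorname{Im}R(t)}{\operatorname{Im}t}<1,\qquad\qquad\text{(II)}\quad \eta\,t^2R'(t)\ne1 .$$

For real $t$, condition (I) is read as $\omega t^2R'(t)<1$, which is the AT condition. Let $r_1$ be the radius of the largest open disc centred at $0$ on which $R$ is holomorphic and (I) holds. Let $r_*\le r_1$ be the radius of the largest such disc on which (II) also holds.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that the following hold under Models S and P.*

*(i) If $r<r_*$, then in probability*
$$\sum_{p\le N^{\epsilon_0}}\Big|a_p-\frac{c_p(\rho)}{2p}\Big|\,r^p\longrightarrow0 .$$
*For Gaussian priors, $r_*=r_1$ and the sum may be taken over all $p$.*

*(ii) If $r>r_*$ and $P_N/\log N\to\infty$, then for every $A$,*
$$\mathbb P\Big(\max_{p\le P_N}|a_p|\,r^p\le N^A\Big)\longrightarrow0 .$$

Part (ii) holds for every admissible sequence $D$, so no choice of finite-$N$ eigenvalues removes the obstruction. It concerns the series, and the resummed formula may remain correct beyond $r_*$ by analytic continuation. We make no claim about orders above $N^{\epsilon_0}$ inside the disc for non-Gaussian priors, or about means and variances that depend on $J$.

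The paper is organised as follows.

- **The spherical model.** In Sec. 2 we solve the Gaussian case throughout $|t|<r_1$. We then build, from derivatives of $F$ under rotations of $J$, an observable with a pole where (I) fails.
- **Generic priors.** In Sec. 3 we prove Theorem 1. Polynomial bounds on the coefficients would allow us to continue that observable through its pole, which is impossible. A similar argument handles (II).
- **Consequences.** Sec. 4 treats the SK model, Wishart couplings, the polynomial example and the zeros of the Ising partition function.
- **Diagrammatics.** In Sec. 5 we compare a generic prior with the Gaussian one. This is a quantitative form of the idea behind [PP95] and the adaptive TAP method [OW01].

## 2 The spherical model at complex temperature

Write $F_{\rm sph}$ for (2) with Gaussian priors. This is the spherical expansion of [MFC+19, Sec. 2.1]:

$$F_{\rm sph}=\tfrac12\big[\operatorname{Tr}(\Gamma W)-N-\log\det W(\Gamma-tJ)\big].$$

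Here $\Gamma=\operatorname{diag}(\gamma)$ is chosen so that $\Sigma=(\Gamma-tJ)^{-1}$ has diagonal $w$.

**Conventions.** We write $\tau=\frac1N\operatorname{Tr}$, $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Shifting $J$ by a scalar only shifts $a_1$ and $R$, so the proofs assume $\tau J=0$.

The notation $X\prec N^a$, or $X=O_\prec(N^a)$, means the following. For each $\epsilon>0$, with probability tending to one, $|X|\le N^{a+\epsilon}$ simultaneously for all indices and all $|s|,|t|\le r$. In this section $r<r_1$, and the exceptional probabilities are smaller than any power of $N$. Since $r$ can be enlarged slightly, Cauchy's formula lets us differentiate our estimates.

For antisymmetric $L$, let $\partial_Lf=\frac{d}{d\theta}f(e^{\theta L}Je^{-\theta L})|_{\theta=0}$. We write $\partial_{ij}$ when $L=L_{ij}=e_ie_j^\intercal-e_je_i^\intercal$.

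We may take $O\in SO(N)$. A function on $SO(N)$ that is $1$-Lipschitz for $\|\cdot\|_F$ deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$ [AGZ10, Thm. 4.4.27].

### 2.1 An approximate solution

Let $R_N$ be the $R$-transform of $\rho_N$, and set

$$q_N(s,t)=\frac{R_N(s)-R_N(t)}{s-t},\qquad H(t)=(1+tR_N(t)-tJ)^{-1}-1,\qquad U=1-W .$$

The next two lemmas are proved in the appendices.

**Lemma 2.** *On $|t|\le r$, the function $R_N$ is holomorphic for large $N$ and converges uniformly to $R$. The matrix $H$ is holomorphic, bounded and traceless, and $\tau(U^2)\,\tau(HH^*)\le1-c$ for some $c>0$.*

**Lemma 3.** *With probability at least $1-e^{-cN}$, the matrix $M=(1+UH)^{-1}$ satisfies $\|M\|\le C$ on $|t|\le r$.*

Put $T=HM$, which is symmetric. Since $W^{-1}+tR_N-tJ=W^{-1}(1+UH)(1+H)^{-1}$, we have

$$\Sigma^0:=(W^{-1}+tR_N-tJ)^{-1}=W+WTW. \tag{3}$$

**Lemma 4.** *The function $1-\omega_Nst\,q_N(s,t)$ is bounded away from zero. With*
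$$y(s,t)=\frac{st\,q_N(s,t)}{1-\omega_Nst\,q_N(s,t)},$$
*each of the following is $\prec N^{-1/2}$:*
$$T_{ij},\qquad (T(s)T(t))_{jj}-y,\qquad \big\|T(s)\circ T(t)-\tfrac yN\mathbf 1\mathbf 1^\intercal\big\| .$$

*Proof.* All expectations below include a cutoff $\chi$, which we omit from the notation. It is a Lipschitz function of the least singular value of $1+UH$ over the disc. It equals $1$ on the event of Lemma 3 and vanishes when $\sup\|M\|>2C$.

Consider products of boundedly many factors $U,H,M,M^\intercal$. After the cutoff, their entries and normalised traces are $O(1)$-Lipschitz, so they concentrate at scale $N^{-1/2}$. A grid of polynomial size gives uniformity in $s,t$. Off-diagonal entries have mean zero, by invariance under conjugation with diagonal sign matrices, and are therefore $\prec N^{-1/2}$.

Haar invariance gives $\mathbb E\,\partial_L(\chi f)=0$, and the terms containing $\partial_L\chi$ are exponentially small. We have $\partial_LT=M^\intercal LT-TLM$, and hence

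$$\frac1N\sum_l\partial_{il}T_{jl}=M_{ij}\,\tau T-T_{ij}\,\tau M-\frac1N[M^\intercal,T]_{ji}. \tag{4}$$

*Diagonal entries.* Take $j=i$ and use $M=1-UT$. This gives
$$T_{ii}\,(\tau M+U_{ii}\,\tau T)-\tau T\prec N^{-1/2}.$$
Exchanging the roles of $U$ and $H$ gives the same relation for $\tilde T=MU$ in the eigenbasis of $J$. Since $U$ and $H$ are traceless, we also have
$$\tau M=1-\tau(UT),\qquad \tau\tilde T=-\tau(U^2T),\qquad \tau T=-\tau(H^2\tilde T).$$

Suppose that $|\tau T|+|\tau\tilde T|+|\tau M-1|\le N^{-1/4}$. Up to errors $O_\prec(N^{-1/2})$, these relations then give
$$T_{ii}=\tau T,\qquad \tau M=1,\qquad \tau\tilde T=-\tau(U^2)\,\tau T,\qquad \tau T=-\tau(H^2)\,\tau\tilde T .$$
As $|\tau(U^2)\tau(H^2)|\le1-c$, the assumed bound improves to $O_\prec(N^{-1/2})$. It holds at $t=0$, so by continuity it holds on the whole disc. Thus $T_{ii}\prec N^{-1/2}$.

*Second moments.* Write $T,M$ for the values at $s$, and $\hat T,\hat M$ for the values at $t$. For $i\ne j$,
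$$\sum_lT_{jl}\,\partial_{il}\hat T_{ij}=\hat M_{ii}(T\hat T)_{jj}-(T\hat M)_{ji}\hat T_{ij}-\hat T_{ii}(T\hat M)_{jj}+(T\hat T)_{ji}\hat M_{ij}.$$
The right side is $(T\hat T)_{jj}+O_\prec(N^{-1/2})$. Combining this with (4) in the identity $\mathbb E\sum_l\partial_{il}(T_{jl}\hat T_{ij})=0$ yields
$$\mathbb E\,T_{ij}\hat T_{ij}=\tfrac1N\mathbb E(T\hat T)_{jj}+O(N^{-3/2+\epsilon}).$$
The left side is symmetric in $i,j$. We may therefore replace $\mathbb E(T\hat T)_{jj}$ by $y_0=\mathbb E\,\tau(T\hat T)$, with an error $O(N^{-1/2+\epsilon})$.

Now restrict to the set where $\chi=1$ and all entries of $T,\hat T$ are at most $N^{-1/2+\epsilon}$. On it, the map $O\mapsto T\circ\hat T$ is $CN^{-1/2+\epsilon}$-Lipschitz in Frobenius norm. Extend it by Kirszbraun's theorem, and apply concentration to its bilinear form on a net of $e^{O(N)}$ pairs of unit vectors. It lies within $C'N^{-1/2+\epsilon}$ of its mean in operator norm. This proves the three estimates with $y_0$ in place of $y$.

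*Identification of $y_0$.* By (3), in operator norm,

$$\Sigma^0(s)\circ\Sigma^0(t)=W\big(1+\tfrac{y_0}Nww^\intercal\big)W+O_\prec(N^{-1/2}). \tag{5}$$

Moreover,
$$\frac{s\Sigma^0(s)-t\Sigma^0(t)}{s-t}=\Sigma^0(s)\,(W^{-1}-st\,q_N)\,\Sigma^0(t).$$
Take normalised traces, using (5) and $\tau\Sigma^0=1+O_\prec(N^{-1/2})$. We obtain
$$(1+\omega_Ny_0)(1-\omega_Nst\,q_N)=1+O(N^{-1/2+\epsilon}).$$
Since $y_0$ is bounded, the lemma follows. ∎

### 2.2 The exact solution

Define $Y=W^{-1/2}\Sigma W^{-1/2}-1$, which has zero diagonal, and $B=Y\circ Y$.

**Proposition 5.** *With high probability, $\Gamma$ and $F_{\rm sph}$ are holomorphic on $|t|\le r$, and*
$$\tfrac2NF_{\rm sph}'-R_N\prec N^{-1/2},\qquad Y_{ij}\prec N^{-1/2},\qquad \big\|B-\tfrac{y(t,t)}Nww^\intercal\big\|\prec N^{-1/2}.$$
*Moreover, $\|Y\|+\|(1+B)^{-1}\|\le C$ and $\|\partial_LY\|_F\le C\|L\|_F$.*

*Proof.* Write $\Gamma=W^{-1}+tR_N+\Delta$ with $\Delta=\operatorname{diag}(\delta)$. The constraint on the diagonal of $\Sigma$ becomes

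$$(\Sigma^0\circ\Sigma^0)\,\delta=\operatorname{diag}(\Sigma^0)-w+\operatorname{diag}(\Sigma^0\Delta\Sigma\Delta\Sigma^0). \tag{6}$$

By (5), the matrix on the left has a bounded inverse on $\ell^2$, because $1+\omega_Ny$ is bounded away from zero. Its diagonal is bounded away from zero, and the off-diagonal part of each row has $\ell^2$ norm $\prec N^{-1/2}$. Its inverse therefore has norm $\prec1$ on $\ell^\infty$.

The last term of (6) has Lipschitz constant $O(\|\delta\|_\infty)$ on $\ell^\infty$. Hence (6) defines a contraction of the ball $\|\delta\|_\infty\le N^{-1/3}$. Its fixed point is holomorphic in $t$, vanishes at $t=0$, and satisfies $\delta_i\prec N^{-1/2}$.

It follows that $\|\Sigma-\Sigma^0\|\prec N^{-1/2}$ and $\|\Sigma-\Sigma^0\|_F\prec1$. With Lemma 4, this gives the claims on $Y$, $B$ and $(1+B)^{-1}$. By stationarity,
$$\tfrac2NF_{\rm sph}'=\tau(J\Sigma)=R_N+\tau(\Delta W)/t .$$

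Finally, $\partial_L\Sigma=\Sigma(t[L,J]-\partial_L\Gamma)\Sigma$ has zero diagonal. Solving for $\partial_L\gamma$ with the bounded inverse of $\Sigma\circ\Sigma=W(1+B)W$ proves the last bound. ∎

### 2.3 An observable that detects the AT condition

Let $f$ be a function of $t$ and $J$ that vanishes at $t=0$. If $\omega>1$, define
$$\mathcal D_f(s,t)=\frac{\omega_N}{2N(\omega_N-1)}\sum_{i,j}\partial_{ij}f(s)\,\partial_{ij}f(t).$$
If $W=1$, define instead
$$\mathcal D_f(s,t)=\frac{\sum_iu_i(s)u_i(t)}{2st\,\tau(J^2)^2},\qquad u_i(t)=\sum_j\Big[\big(1+\tfrac{2t}Nf'(t)\big)J-tJ^2\Big]_{ij}\partial_{ij}f(t).$$

**Lemma 6.** *In both cases, $\mathcal D_{F_{\rm sph}}=\omega_Ny+O_\prec(N^{-1/2})$.*

*Proof.* Stationarity and the identity $[tJ,\Sigma]=[\Gamma,\Sigma]$ give
$$\partial_{ij}F_{\rm sph}=(\gamma_j-\gamma_i)\Sigma_{ij}.$$

*Case $\omega>1$.* This array differs from $(w_i-w_j)T_{ij}$ by $O_\prec(1)$ in Frobenius norm. The latter array has norm $O(\sqrt N)$, and Lemma 4 gives
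$$\sum_{i,j}(w_i-w_j)^2T_{ij}(s)T_{ij}(t)=2N(\omega_N-1)\,y+O_\prec(\sqrt N).$$

*Case $W=1$.* Now $T=H$. The vector $d=\operatorname{diag}H$ has sum zero and $\|d\|_2\prec1$. By (5) and (6), $\|\delta-d\|_2\prec N^{-1/2}$. Thus $\partial_{ij}F_{\rm sph}$ differs from $(d_j-d_i)H_{ij}$ by $O_\prec(N^{-1/2})$ in Frobenius norm.

Put $Z=(1+tR_N)J-tJ^2=J(1+H)^{-1}$. Up to $O_\prec(N^{-1/2})$ in $\ell^2$,
$$u_i=((Z\circ H)d)_i-(ZH)_{ii}\,d_i .$$
The matrix $Z$ is a bounded linear combination of $1$, $H'(0)$ and $H''(0)$. By Lemma 4, $Z\circ H$ is therefore within $O_\prec(N^{-1/2})$ of a multiple of $\mathbf 1\mathbf 1^\intercal$, and that multiple annihilates $d$. Also $ZH=J-Z$, so $(ZH)_{ii}=t\,\tau(J^2)+O_\prec(N^{-1/2})$. Hence
$$\|u+t\,\tau(J^2)\,d\|_2\prec N^{-1/2}.$$

The fourth moments of a uniform unit vector show that $\sum_id_i(s)d_i(t)$ has mean $\frac{2N}{N+2}\tau(H(s)H(t))$. This sum is $CN^\epsilon$-Lipschitz on the set where $\|d\|_2\le N^\epsilon$. By concentration it equals $2y+O_\prec(N^{-1/2})$. ∎

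## 3 The Plefka expansion with generic priors

### 3.1 Convergence inside the disc

Let $P\le N^{\epsilon_0}$ with $P/\log N\to\infty$. A subscript $P$ denotes the Taylor polynomial of degree $P$ in $t$. Put $\Psi=F-F_{\rm sph}$, let $\kappa_i=\mathbb E\xi_i^4-3$, and define
$$b(t)=(\eta_N-\omega_N)\,y(t,t),\qquad Q(t)=\frac1{48}\sum_{i,j}\kappa_i\kappa_jY_{ij}^4 .$$
Both functions are holomorphic and $\prec1$ on every disc of radius below $r_1$. On such discs,

$$1-b(t)\longrightarrow\frac{1-\eta t^2R'(t)}{1-\omega t^2R'(t)}. \tag{7}$$

We prove the following comparison in Sec. 5.

**Proposition 7.** *On $|t|\le r<r_*$,*
$$\Psi_P'=\frac{b^2b'}{2(1-b)}+Q'+O_\prec(N^{-1/2}).$$
*Moreover, for $k=1,2$,*
$$\sum_{i,j}|\partial_{ij}\Psi_P|^2\prec1,\qquad \sum_i\Big|\sum_j(J^k)_{ij}\,\partial_{ij}\Psi_P\Big|^2\prec N^{-1}.$$

If a function is polynomially bounded on a disc, truncation at order $P$ changes it on a smaller disc by less than any power of $N$. Propositions 5 and 7 and Lemma 6 therefore give, on every disc of radius $r<r_*$,

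$$\hat R:=\tfrac2NF_P'=R_N+O_\prec(N^{-1/2}),\qquad \mathcal D_{F_P}=\omega_Ny+O_\prec(N^{-1/2}). \tag{8}$$

*Proof of Theorem 1(i).* Take $P=\lfloor N^{\epsilon_0}\rfloor$ and apply Cauchy's estimate to $\hat R-R$ on a circle of radius between $r$ and $r_*$. For Gaussian priors $\eta=\omega$, so Lemma 4 shows that (II) holds throughout $|t|<r_1$. Proposition 5 then applies without truncation. ∎

### 3.2 Blow-up outside the disc

A bound on the coefficients implies a bound on their derivatives under rotation.

**Lemma 8.** *With probability $1-O(1/N)$, we have $|\partial_{ij}a_p|\le N^7|a_p|$ for all $i,j$ and all $p\le N$.*

*Proof.* Along the rotation $e^{\theta L_{ij}}$, the coefficient $a_p$ is a trigonometric polynomial $f(\theta)$ of degree at most $2p$. Unless $f\equiv0$, factorising it gives
$$|f'/f|\le2p+\sum_l|e^{\mathrm i\theta}-z_l|^{-1},$$
with at most $4p$ roots $z_l$. This is at most $N^7$ unless $e^{\mathrm i\theta}$ is within $N^{-5}$ of a root. That happens for a fraction $O(N^{-4})$ of the angles. Haar invariance and a union bound over $i,j,p$ finish the proof. ∎

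We also use a direct consequence of Hadamard's three-circles theorem.

**(H)** Given $r>r_*$ and $A'$, there are radii $r_-<r_*<r_+<r$ with the following property. If a holomorphic function is bounded by $N^{A'}$ on $|t|\le r$ and by $N^{-1/4}$ on $|t|\le r_-$, then it is bounded by $N^{-1/8}$ on $|t|\le r_+$.

Indeed, it suffices that $\log(r_+/r_-)/\log(r/r_-)$ be small. The same statement holds on bidiscs, by restriction to complex lines through the origin. We can apply (H) because the exponent in our error terms does not depend on the radius.

*Proof of Theorem 1(ii).* Decreasing $P=P_N$ enlarges the event in question, so assume $P\le N^{\epsilon_0}$. Suppose that its probability stays bounded below along a subsequence. We may then choose matrices $J$ that lie in this event and in any fixed finite list of high-probability events. For these matrices, $F_P$ and all $\partial_{ij}F_P$ are polynomially bounded on $|t|\le r$, by Lemma 8.

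*Case $r_*=r_1$.* Consider the polynomials
$$z(s,t)=\omega_Nst\,\frac{\hat R(s)-\hat R(t)}{s-t},\qquad \Xi=(1-z)\,\mathcal D_{F_P}-z .$$
On the bidisc of radius $r$, we have $|\Xi|\le N^{A'}$ for some $A'$ depending on $A$. On the bidisc of radius $r_-$, (8) and the formula for $y$ give $|\Xi|\le N^{-1/4}$. By (H), $|\Xi|<1$ on the bidisc of radius $r_+$. In particular, $z\ne1$ there.

The function $z(t,\bar t)$ is real and continuous, and it vanishes at $0$. It is therefore less than $1$ on $|t|\le r_+$. On the circle $|t|=r_+$ this reads

$$\frac{\operatorname{Im}\hat R(t)}{\operatorname{Im}t}\le\frac1{\omega_Nr_+^2}. \tag{9}$$

The maximum principle on the upper half-disc extends (9) to the whole disc.

Write $t/(\omega_Nr_+^2)-\hat R(t)+\hat R(0)=\sum_{n\ge1}f_nt^n$. This function has non-negative imaginary part on the upper half-circle. Its sine series and the inequality $|\sin n\theta|\le n\sin\theta$ give $|f_n|r_+^{n-1}\le nf_1$.

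Since $f_1$ and $\hat R(0)$ are bounded, the functions $\hat R$ are locally bounded on $|t|<r_+$, uniformly in $N$. They converge to $R$ near $0$. By Vitali's theorem, $R$ extends to $|t|<r_+$ and satisfies (9) with $\omega$ in place of $\omega_N$. Thus (I) holds on that disc, which contradicts $r_+>r_1$.

*Case $r_*<r_1$.* We may decrease $r$ so that $r<r_1$. The limit in (7) vanishes at some $t_0$ with $|t_0|=r_*$. Consider
$$f=(1-b)(\Psi_P'-Q')-\tfrac12b^2b' .$$
It is holomorphic and polynomially bounded on $|t|\le r$. By Proposition 7 and (H), it tends to zero on $|t|\le r_+$.

Integrate $f/(1-b)$ around a small circle centred at $t_0$ on which the limit in (7) has no zero. The exact derivative $\Psi_P'-Q'$ contributes nothing, so $\oint b^2b'/(1-b)\to0$. However,
$$\frac{b^2b'}{1-b}=\frac{b'}{1-b}-(1+b)b' .$$
By the argument principle, the integral tends to $-2\pi\mathrm i$ times a positive integer. This is a contradiction. ∎

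## 4 Consequences for specific models

### 4.1 Plefka's two conditions

For GOE couplings, $R(t)=t$, so $r_*^{-2}=\max(\omega,\eta)$. For Ising spins, $v_i=1-m_i^2$ and $\operatorname{Var}((x_i-m_i)^2)=4m_i^2(1-m_i^2)$.

**Corollary 9.** *Consider the SK model with deterministic magnetisations satisfying Model P, and suppose that $q_k=\lim\frac1N\sum_im_i^k$ exists for $k=2,4$. The threshold of Theorem 1, expressed in $\beta$, is*
$$\beta_*^{-2}=\max\{1-2q_2+q_4,\ 2(q_2-q_4)\}.$$

Both conditions in (1) are therefore needed in this setting. The second is the stronger one when, for instance, all $m_i^2$ equal a constant in $(1/3,1)$.

### 4.2 Wishart couplings

Let $J=\pm X^\intercal X$, where $X$ is an $\lfloor\alpha N\rfloor\times N$ Gaussian matrix with entries of variance $1/N$. Then $R(t)=\pm\alpha/(1\mp t)$. For both signs,
$$r_*=\frac1{1+\sqrt{\alpha\max(\omega,\eta)}} .$$
The minus sign gives the coupling matrix of compressed sensing. For $\alpha\le1$ and $W=1$, it has $\beta_c=\infty$ and satisfies the AT condition at every positive temperature. The threshold of its expansion is nevertheless finite.

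### 4.3 A threshold that no real temperature detects

The previous example is explained by an instability at negative $\beta$. In the next one, the obstruction is on the imaginary axis, at a point where $R$ is regular.

Let $g(z)=\int\rho(dx)/(z-x)$. For unit variances, the critical point of [MFC+19] is $\beta_c=g(\lambda_{\max})$.

**Proposition 10.** *There is a symmetric, compactly supported law $\rho$ with $R(t)=t-t^3/12$. For unit variances, its resummed series is $\beta^2/4-\beta^4/96$ and $\beta_c=\sqrt2$. The AT condition holds for all real $|\beta|<\sqrt2$. For Gaussian spins and for unmagnetised Ising spins,*
$$r_*=\sqrt{4\sqrt3-6}=0.963\ldots$$

*Proof.* Let $K(t)=1/t+t-t^3/12$. Then
$$\operatorname{Im}K(re^{\mathrm i\theta})=-\frac{\sin\theta}r\Big[1-r^2+\frac{r^4}{12}(4\cos^2\theta-1)\Big].$$
The smallest positive root $r(\theta)$ of the bracket is continuous in $\theta$. It equals $\sqrt2$ at $\theta=0,\pi$, and attains its minimum $\sqrt{4\sqrt3-6}$ at $\theta=\pi/2$.

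The function $K$ maps the domain $\{0<\theta<\pi,\ 0<r<r(\theta)\}$ into the lower half-plane, and its boundary into $\mathbb R\cup\{\infty\}$. The map is thus proper. It has degree one, because its only pole is the simple pole at $0$.

The inverse map sends the lower half-plane into the upper one and behaves like $1/z$ at infinity. It is therefore the transform $g$ of a probability measure. This measure has support $[-K(\sqrt2),K(\sqrt2)]$, and $g(\lambda_{\max})=\sqrt2$.

On the real axis, $t^2R'(t)=1-(1-t^2/2)^2$, which gives the AT claim. Condition (I) says that the bracket is positive, so $r_1=r(\pi/2)$. Finally, $r_*=r_1$ for Gaussian spins, and also for unmagnetised Ising spins, where $\eta=0$. ∎

### 4.4 Zeros of the Ising partition function

**Corollary 11.** *Under Model S, compute $r_1$ with $\omega=1$, and let $r>r_1$. With probability tending to one,*
$$Z(\beta)=2^{-N}\sum_{x\in\{\pm1\}^N}e^{\beta x^\intercal Jx/2}$$
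*has a zero in $|\beta|<r$.*

*Proof.* Here $F=\log Z$. If $Z$ has no zero in the disc, then $F$ is holomorphic there, with $F(0)=0$ and $\operatorname{Re}F\le CN$. The Borel–Carathéodory inequality gives $|a_p|r^p\le2C$ for all $p$. By Theorem 1(ii), this has vanishing probability. ∎

## 5 The diagrammatics around the spherical solution

This section proves Proposition 7. We expand $\Psi$ in diagrams with propagator $Y$, sum the chains of double edges, and bound what remains. The technique is that of the linked-cluster expansion [Wor74]. Graphs may have multiple edges, and automorphisms act on half-edges. Vertex labels are summed freely over $\{1,\dots,N\}$.

### 5.1 The diagrammatic rules

A *branch* at a vertex $v$ of a connected graph $G$ is a component of $G-v$. Its degree is the number of edges joining it to $v$.

**Lemma 12.** *As a formal series in $t$,*

$$\Psi=\sum_G\frac1{|\operatorname{Aut}G|}\sum_{(i_v)}\ \prod_v\Omega_{i_v}(\text{branch degrees at }v)\prod_{uv\in G}Y_{i_ui_v}. \tag{10}$$

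*The sum runs over connected graphs with no loops, no bridges and minimum degree at least $3$. The weights satisfy $\Omega_i(4)=\kappa_i$ and $\Omega_i(2,2)=-2$. At a vertex of degree $d$ we have $|\Omega_i|\le(Cd)^{C_1d}$, with $C_1$ an absolute constant.*

*Proof.* For $\theta=(\lambda,\mu)$, let
$$\mathcal L_i(\theta)=\log\mathbb Ee^{\lambda\xi_i+\mu(\xi_i^2-1)/2},\qquad \psi_{i,d}=\partial_\lambda^d\mathcal L_i-\mathbb 1_{d=2}.$$
Write $tW^{1/2}JW^{1/2}=S+(W\Gamma-1)$, where $S=1-(1+Y)^{-1}$. In (2), the diagonal part contributes $\frac12\operatorname{Tr}(W\Gamma-1)$ and a shift of the multipliers. The remaining expectation is
$$e^{\frac12\partial_h^\intercal S\partial_h}e^{\sum_i\mathcal L_i(\lambda_i+h_i,\mu_i)}\Big|_{h=0}=\det(1-S)^{-1/2}\,e^{\frac12\partial_h^\intercal Y\partial_h}e^{\sum_i[\mathcal L_i(\lambda_i+h_i,\mu_i)-h_i^2/2]}\Big|_{h=0}.$$

The trace and the determinant together give $F_{\rm sph}$. By Wick's theorem,
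$$\Psi=\operatorname*{extr}_\theta\Big[\sum_i\mathcal L_i(\theta_i)+\mathcal W(\psi(\theta))\Big].$$
Here $\mathcal W(\varphi)$ is the sum over connected graphs with at least one edge, with propagator $Y$ and weight $\varphi_{i,d}$ at a vertex of label $i$ and degree $d$. There are no loops, since $Y_{ii}=0$.

Set $\Theta_i(x)=\operatorname{extr}_\theta[\mathcal L_i(\theta)+\sum_dx_d\psi_{i,d}(\theta)]$. Then
$$\Psi=\operatorname*{extr}_{x,\varphi}\Big[\mathcal W(\varphi)-x\cdot\varphi+\sum_i\Theta_i(x_i)\Big].$$
A formal stationary value is the sum of the tree diagrams of the action. These trees are bipartite. Nodes of one kind are graphs from $\mathcal W$. Nodes of the other kind are derivatives $\Theta_i[e_1,\dots,e_s]=\partial_{x_{e_1}}\cdots\partial_{x_{e_s}}\Theta_i(0)$, attached to graph vertices of degrees $e_1,\dots,e_s$.

Contract each $\Theta$-node with its attached vertices. This gives a connected graph $G$. The trees that produce a given $G$ correspond to independent choices, at each vertex, of a partition of its branches. We obtain (10), for now over all connected loopless graphs, with
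$$\Omega_i(d_1,\dots,d_n)=\sum_{\pi\text{ partition of }\{1,\dots,n\}}\Theta_i\Big[\big(\textstyle\sum_{j\in I}d_j\big)_{I\in\pi}\Big].$$

Stationarity in $\lambda$ gives $\partial_{x_1}\Theta_i+\sum_dx_d\,\partial_{x_{d+1}}\Theta_i=-x_1$. Differentiating this and summing over partitions shows that $\Omega_i(1,d_2,\dots,d_n)=0$, except for the list $(1,1)$. If $G$ has a bridge, choose one with no further bridge on one side. Its endpoint on that side has weight zero. Since also $\Omega_i(2)=\psi_{i,2}(0)=0$, only the stated graphs remain.

Next, $\Omega_i(4)=\kappa_i$ and
$$\Theta_i[2,2]=-\nabla\psi_{i,2}^\intercal(\nabla^2\mathcal L_i)^{-1}\nabla\psi_{i,2}\Big|_{\theta=0}=-\operatorname{Var}(\xi_i^2).$$
The last equality holds because $\xi_i^2-1$ lies in the span of the constrained statistics. Thus $\Omega_i(2,2)=\kappa_i-\operatorname{Var}(\xi_i^2)=-2$.

Finally, by Model P, $\mathcal L_i$ is bounded and holomorphic on a fixed polydisc, and its Hessian at $0$ is uniformly invertible. Hence $|\psi_{i,e}|\le(Ce)^e$ on a smaller polydisc. With $s$ active variables, $\Theta_i$ is then bounded and holomorphic for $|x_e|\le c/(s(Ce)^e)$. Cauchy's estimate gives the bound on $\Omega_i$. ∎

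### 5.2 Resummation of the chains

A *chain vertex* has degree $4$ and is joined by double edges to two distinct neighbours. Put $\tilde B=\frac12\operatorname{diag}(\kappa)B$. By Proposition 5, $\tilde B$ is within $O_\prec(N^{-1/2})$ of a bounded matrix of rank at most one and trace $b$. By (7), $(1-\tilde B)^{-1}$ is therefore bounded on $|t|\le r<r_*$.

**Necklaces.** A graph made only of chain vertices is a cycle of $n\ge3$ double edges. It has $2n\,2^n$ automorphisms. These graphs sum to $\sum_{n\ge3}\operatorname{Tr}\tilde B^n/2n$, whose differential is

$$\tfrac12\operatorname{Tr}\big[\tilde B^2(1-\tilde B)^{-1}\,d\tilde B\big]. \tag{11}$$

For the $t$-derivative, replace $\tilde B$ by its rank-one approximation in one factor at a time. Each error has one factor of operator norm $\prec N^{-1/2}$ and two others of Frobenius norm $\prec1$. The result is $b^2b'/(2(1-b))+O_\prec(N^{-1/2})$.

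**Skeletons.** In any other graph, replace each maximal chain by a *heavy edge*, and call the remaining edges *light*. We call the result a skeleton.

A chain with $n$ inner vertices carries a symmetry factor $2^{-n-1}$. Its inner vertices have weight $-2$ if the heavy edge is a bridge, and weight $\kappa_i$ otherwise. The weights of the other vertices do not depend on $n$. We sum over $n\ge1$, or over $n\ge2$ for a loop. A heavy edge then carries the matrix
$$-\tfrac12B^2(1+B)^{-1}\ \ \text{(bridge)},\qquad \tfrac12B\tilde B^2(1-\tilde B)^{-1}\ \ \text{(loop)},\qquad \tfrac12B\tilde B(1-\tilde B)^{-1}\ \ \text{(otherwise)}.$$

Give light edges size $1$ and heavy edges size $2$, and count degrees with these sizes. A skeleton of total size $E$ has value $O(t^E)$. Let $\hat\Psi$ be the sum of the necklaces and of the skeletons with $E\le P$. It is holomorphic on the disc and has the same coefficients as $\Psi$ up to order $P$. The same is true of its derivatives under rotation. It suffices to prove Proposition 7 for $\hat\Psi$.

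**Bounds on edges.** We have $(1-\tilde B)^{-1}=1+\tilde B+\tilde B(1-\tilde B)^{-1}\tilde B$. This inverse is therefore the identity plus a matrix with entries $\prec1/N$, and the same holds for $(1+B)^{-1}$.

Fix a small $\epsilon>0$ and put $\Lambda=N^\epsilon$. With high probability, $\|Y\|\le\Lambda$ and the following hold.

- **E.1.** The matrix of an edge of size $j$ has entries at most $\Lambda N^{-j/2}$.
- **E.2.** Let $\dot Y$ be a symmetric direction with zero diagonal, and put $\vartheta=\|\dot Y\|_F/\sqrt N$. The derivative of that edge matrix along $\dot Y$ has root mean square at most $\vartheta\Lambda N^{-j/2}$. This holds both over all entries and over the diagonal entries.

To check E.2 for heavy edges, note that $\dot B=2Y\circ\dot Y$ has zero diagonal and $\|\dot B\|_F\prec\vartheta$. The derivative is a sum of terms $X\dot BX'$, where $X$ and $X'$ are bounded diagonal matrices plus matrices with entries $\prec1/N$. Such a term has Frobenius norm $\prec\vartheta$, and its diagonal has $\ell^2$ norm $\prec\vartheta N^{-1/2}$.

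### 5.3 Power counting

Consider a skeleton with $V_e$ vertices of even degree and $V_o$ of odd degree. We bound its value, and also the value obtained by differentiating one marked edge. Using E.1 alone gives the power $N^{V_e+V_o-E/2}$. There are two further gains.

**Simple edges.** Call a light edge *simple* if both its ends have degree $4$ and it is the only edge between them. Choose $n$ disjoint simple edges that avoid the ends of the marked edge, with no edge joining any two of them.

Once all other labels are fixed, the sum factorises over the chosen edges. Each factor obeys
$$\Big|\sum_{i,j}f_iY_{ij}f'_j\Big|\le\Lambda N\|f\|_\infty\|f'\|_\infty .$$
This gains $N^{-n/2}$ in total.

**Odd vertices.** Conjugate $J$ by a diagonal matrix of independent uniform signs $\sigma_i$, and conjugate $\dot Y$ likewise. This preserves the law of $J$, the heavy matrices and the bounds above. The value becomes $\sum_{\mathbf i}f(\mathbf i)\prod_{v\text{ odd}}\sigma_{i_v}$. Here $\mathbf i$ lists the labels of the odd vertices, and $f$ includes the sum over the even ones.

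Its second moment in $\sigma$ involves only pairs $(\mathbf i,\mathbf i')$ whose $2V_o$ labels can be matched into equal pairs. There are at most $(2V_o)^{V_o}$ matchings, each with $N^{V_o}$ labellings. Using $2|f(\mathbf i)f(\mathbf i')|\le|f(\mathbf i)|^2+|f(\mathbf i')|^2$, we gain $N^{-V_o/2}$ in $L^2(\sigma)$.

For a given matching, the two labels of the marked edge are uniform, and either independent or equal. So E.2 bounds that edge in place of E.1.

**The resulting bound.** Increasing the absolute constant $C_1$ if necessary, we obtain

$$\|\text{value}\|_{L^2(\sigma)}\le(CE\Lambda)^{C_1E}N^{-\mathsf g},\qquad \|\text{marked value}\|_{L^2(\sigma)}\le\vartheta\,(CE\Lambda)^{C_1E}N^{-\mathsf g}, \tag{12}$$

where
$$\mathsf g=\frac n2+\sum_{v\text{ even}}\Big(\frac{d_v}4-1\Big)+\sum_{v\text{ odd}}\Big(\frac{d_v}4-\frac12\Big)\ge0 .$$

Let $X$ be the total degree of the vertices of degree other than $4$. Then $\mathsf g\ge n/2+X/12$. Odd vertices come in pairs, so $X>0$ implies $\mathsf g\ge1/2$.

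The skeleton with two vertices and four light edges contributes $Q$. In any other skeleton, consider a vertex of degree $4$ whose neighbours all have degree $4$. In the original graph its edge multiplicities are $(3,1)$, $(2,1,1)$ or $(1,1,1,1)$. Only the middle case allows a heavy edge, and that edge is parallel to at most one of the two single edges. The vertex therefore meets a simple edge. In particular, every unmarked skeleton other than $Q$ admits a choice with $\mathsf g\ge1/2$.

If there are $V_4$ vertices of degree $4$, there are thus at least $(V_4-X)/2$ simple edges. At most $8$ of them touch the marked edge, and choosing one excludes at most $32$. A greedy choice gives $V_4\le64n+X+16$. Since $2E=4V_4+X$, we obtain

$$\mathsf g\ge\frac{E-32}{256}. \tag{13}$$

### 5.4 Proof of Proposition 7

There are at most $(CE)^{C_1E}$ skeletons of size $E$. Choose the absolute constant $\epsilon_0$ small enough, and take $\epsilon\le\epsilon_0$. For $E\le N^{\epsilon_0}$, this count times the number of markings and the prefactor in (12) is then at most $N^{E/512}$.

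By (13), the skeletons with $400\le E\le P$ contribute $O(N^{-1/2})$ to the value and $O(\vartheta N^{-1/2})$ to the derivative. Only finitely many skeletons remain, and their prefactors are $\prec1$.

To pass from $L^2(\sigma)$ bounds to bounds uniform in $t$, we integrate over a slightly larger circle and use Markov's inequality and Cauchy's formula. The skeletons other than $Q$ thus sum to $O_\prec(N^{-1/2})$. Together with the necklace computation, this proves the first claim.

For the derivatives under rotation, take $\dot Y=\partial_LY$. Proposition 5 gives $\vartheta\le C\|L\|_F/\sqrt N$. The directions that we need are $L_{ij}$ and
$$\sum_j(J^k)_{ij}L_{ij}=[e_ie_i^\intercal,J^k].$$
All have bounded Frobenius norm. Under conjugation by signs, the corresponding $\dot Y$ is conjugated in the same way, up to an overall sign.

Split $\hat\Psi=\Psi_{\rm odd}+\Psi_{\rm even}$, where $\Psi_{\rm odd}$ collects the skeletons that have an odd vertex. These have $\mathsf g\ge1/2$, so $\mathbb E_\sigma|\partial_L\Psi_{\rm odd}|^2\prec N^{-2}$ in each direction above. Summing over the $N^2$ or $N$ directions gives the two required bounds for $\Psi_{\rm odd}$.

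For $\Psi_{\rm even}$, no average over signs is needed. By (11) and (12),
$$|\partial_L\Psi_{\rm even}|\prec N^{-1/2}\|L\|_F$$
simultaneously for all $L$. Since $\|[\operatorname{diag}(x),J^k]\|_F\le C\|x\|_2$, duality bounds both sums of squares by $O_\prec(1/N)$. ∎

## Appendix A: The R-transform on the disc

We prove Lemma 2. Let $K(t)=1/t+R(t)$ on $|t|<r_1$. Since $\omega\ge1$, condition (I) implies that $\operatorname{Im}K$ and $\operatorname{Im}t$ have opposite signs. The identity $g(K(t))=t$ therefore continues to both half-discs. So $K$ is injective off the real axis. Being an open map, it is injective on the whole disc.

Its inverse extends $g$ holomorphically, with real values, across the open half-lines $K((0,r_1))$ and $K((-r_1,0))$. By Stieltjes inversion, these carry no mass of $\rho$. Hence $K$ avoids $[\lambda_{\min},\lambda_{\max}]$.

Let $g_N$ be the transform of $\rho_N$. By Model S, $g_N\circ K$ tends to the identity locally uniformly. By Rouché's theorem, it has a holomorphic inverse on $|t|\le r$ for large $N$. The function $K\circ(g_N\circ K)^{-1}$ equals $1/t+R_N$. This proves that $R_N$ converges, that $H$ is bounded, and that $\tau H=0$.

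Taking imaginary parts in $g_N(1/t+R_N)=t$ gives
$$\tau(HH^*)=\frac x{1-x},\qquad x=|t|^2q_N(t,\bar t).$$
Since $\tau(U^2)=\omega_N-1$, the last claim follows from $\omega_Nx\le1-c$, which is (I). ∎

## Appendix B: Invertibility of $1+UH$

We prove Lemma 3. The criterion $\tau(U^2)\tau(HH^*)<1$ is known for free operators [HL00, BL01]. We transfer it to matrices by the coupling idea of [CM14], allowing for eigenvalues in the gaps of the limiting laws. We use two published facts.

- For independent GOE matrices $X_1,X_2$, the norm of every polynomial in them converges almost surely to its norm at two free semicircular variables [Sch05]. By approximation, this extends to polynomials in continuous functions of $X_1$ and of $X_2$.
- If $x_1,\dots,x_n$ are centred and alternate between two free subalgebras of a tracial von Neumann algebra, then [RX06]
$$\|x_1\cdots x_n\|\le(2n+1)\max_j\|x_j\|\prod_{i\ne j}\|x_i\|_2 .$$

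Fix $t$. Choose $s_1>\lim\tau(U^2)^{1/2}$ and $s_2>\lim\tau(HH^*)^{1/2}$ with $s_1s_2<1$. Up to joint conjugation, we may realise $W$ and $J$ in the ordered eigenbases of $X_1$ and $X_2$, with their eigenvalues in increasing order.

Fix a small $\zeta>0$. The limiting quantile functions have finitely many jumps larger than $\zeta$. Away from these jumps and from the endpoints, the finite-$N$ quantile functions are within $O(\zeta)$ of continuous functions. Hence, with high probability,
$$U=f_1(X_1)+\phi_1(X_1)E_1\phi_1(X_1)+O(\zeta),$$
$$H=f_2(X_2)+\phi_2(X_2)E_2\phi_2(X_2)+O(\zeta).$$
Here $f_j$ and $\phi_j$ are continuous, $0\le\phi_j\le1$, and $\|f_j\|_\infty+\|E_j\|\le C$ with $C$ independent of $\zeta$. Under the semicircle law, $f_j$ is centred with $\|f_j\|_2\le s_j$, and $\phi_j$ has mean at most $\zeta$.

Expand $(UH)^k$. By the two facts above, the terms with at most one factor $E_j$ have total limiting norm at most $Ck^3(s_1s_2)^k$. Every other term contains an alternating word of $f$'s flanked by two $\phi$'s. After centring the $\phi$'s, that word has limiting norm $O_k(\sqrt\zeta)$.

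Take $k$ large and then $\zeta$ small. This gives $\|(UH)^k\|\le1/2$ with probability tending to one, so $(1+UH)^{-1}$ is bounded at this $t$.

Since $H$ is uniformly Lipschitz in $t$, compactness makes the bound uniform on the disc. Finally, the least singular value of $1+UH$ over the disc is an $O(1)$-Lipschitz function of $O$. Concentration improves the probability to $1-e^{-cN}$, at the cost of enlarging $C$. ∎
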